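# Optimal Rates for Subjective Q-Learning Equilibria with Designed Randomized Quantizers

Claude

*Autonomous unpublished manuscript*

## Abstract

An agentic subjective Q-learning equilibrium is a policy profile that is optimal for the finite Markov models which the agents fit to their own quantized data. We determine how close the best such equilibrium can be brought to a true Nash equilibrium. Each agent has at most $A$ actions and at most $M$ perceived states, where $M\ge 2A\ge4$. The quantizers may use private randomization and are designed with knowledge of the environment. Costs lie in $[0,1]$, any two transition laws have density ratio at most $\kappa$, and no continuity is assumed.

For a fixed discount factor, we show that the worst-case Nash gap has exact order
$$\min\{A/M,\ (A/M)^2\ln\kappa\},$$
uniformly over state spaces and numbers of agents. Thus, for fixed $\kappa>1$ and small $\epsilon$, $\Theta(A/\sqrt\epsilon)$ perceived states are necessary and sufficient to guarantee that some exact subjective equilibrium is an objective $\epsilon$-equilibrium. The lower bound holds against every quantizer and every equilibrium. When the worst case is also taken over $\kappa$, we obtain the sharp dependence on the discount factor. Randomization is essential in games: without it, the rate for fixed $A$ is no better than $M^{-1/(A-1)}$.

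## 1 Subjective and Objective Equilibria with Few Perceived States

An agent who runs Q-learning on a quantized state solves a finite model that is generally incorrect. This model averages the true dynamics against the invariant measure generated by everyone's behavior. Following Yongacoglu et al. (2024), the paper *Agentic Subjective Q-Learning Equilibrium* (Anonymous, n.d.) studies profiles that are optimal for the models they generate, and proves that they exist under density and recurrence conditions. It closes by remarking, on the basis of Saldi et al. (2024), that they are approximate Nash equilibria when the quantization is fine and the model is regular.

We ask how far this guarantee can be improved. Suppose that a designer knows the environment and chooses what each agent perceives, using at most $M$ symbols. How small can the objective Nash gap of a subjective equilibrium be made?

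For a single agent who evaluates the future correctly, $A$ symbols suffice: the designer recommends an optimal action, as in Bayesian persuasion (Kamenica & Gentzkow, 2011). A Q-learner also stores its continuation values on those symbols, and may therefore reject a correct recommendation. Moreover, the designer cannot choose the averaging weights, which are determined in equilibrium.

The closest results fall into two groups. The first quantizes the state geometrically. For Lipschitz models on compact subsets of $\mathbb R^d$, Kara et al. (2023) obtain a loss of order $M^{-1/d}$. Biçer et al. (2025) design quantizers for unbounded spaces, obtain value errors with a somewhat smaller exponent, and stress that learning removes the freedom to choose the weights. Saldi et al. (2024) treat finite approximations of games.

The second group quantizes values, for a single agent. Aggregation by level sets of the value function gives first-order error bounds (Tsitsiklis & Van Roy, 1996; Bertsekas, 2018). Van Roy (2006) improves the dependence on the horizon by using invariant weights, for policies that observe the true state. For policies that see only the aggregated state, Hutter (2016) gives an environment-independent bound of $(C/\epsilon)^A$ states at a fixed discount factor, valid for arbitrary weights. Majeed & Hutter (2021) remove the exponential dependence on $A$ by splitting actions into binary decisions. This changes the decision process and leaves the order $\epsilon^{-2}$.

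To our knowledge, neither a dimension-free second-order rate nor a matching lower bound over all quantizers has appeared for subjective equilibria.

Our construction uses several known ideas. Randomized quantizers are the soft aggregations of Singh et al. (1995). Fixed point arguments with policy-dependent weights appear in de Farias & Van Roy (2000) and Anonymous (n.d.). We combine the centroid condition of Lloyd (1982) with unbiased rounding, which gives second-order errors for smooth functions in Pagès & Wilbertz (2012) and Zhang & Gurvich (2020). Our nodes follow an equidistribution principle in the spirit of de Boor (1973). The new step is to identify a quantity whose equidistribution makes the *learned* centroids nearly coincide with the rounding nodes, however irregular the invariant measure is.

**Contributions.** The following results assume bounded costs and the density ratio bound in Assumption 2.1.

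- Theorem 4.1 constructs randomized quantizers and an exact subjective equilibrium attaining the rate in the abstract, for any number of agents.
- Theorem 5.1 gives a smooth, one-dimensional, single-agent environment in which no quantizer and no equilibrium does better in order. The two bounds match whenever either the horizon or $\kappa$ is bounded.
- Theorem 5.2 shows that the dependence on the horizon is also sharp when $\kappa$ may be arbitrarily large.
- Section 6 shows that deterministic quantizers cannot attain the quadratic rate in games. For one agent and atomless transitions they do attain it, if an arbitrarily small subjective tolerance is allowed.

The upper bound concerns the best equilibrium. It does not assert that every equilibrium is good, or that the quantizers can be learned.

## 2 The Environment and the Models Induced by Randomized Quantizers

There are $N$ agents and a standard Borel state space $\mathbb X$. Agent $i$ has an action set $\mathbb U^i$ with at most $A$ elements and a Borel cost $c^i(x,\mathbf u)\in[0,1]$. The transition kernel is $\mathcal T(\cdot|x,\mathbf u)$ and the discount factor is $\beta\in(0,1)$. We write $\mu f=\int f\,d\mu$ and $\mathcal Tf(x,\mathbf u)=\int f\,d\mathcal T(\cdot|x,\mathbf u)$.

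**Assumption 2.1.** *For some $\kappa\in(1,\infty)$, we have $\mathcal T(\cdot|x,\mathbf u)\le\kappa\,\mathcal T(\cdot|x',\mathbf u')$ for all $x,x',\mathbf u,\mathbf u'$.*

Fix one transition law and call it $\psi$. Since $\mathcal T\ge\psi/\kappa$, every stationary profile induces a uniformly ergodic chain. Its invariant measure $\pi$ is a mixture of transition laws, so
$$\pi/\kappa\le\mathcal T(\cdot|x,\mathbf u)\le\kappa\pi. \tag{1}$$
Let $P,P'$ be two induced kernels with invariant measures $\pi,\pi'$. The identity $\pi'-\pi=(\pi'-\pi)P'+\pi(P'-P)$ and the contraction factor $1-1/\kappa$ give, in total variation,
$$\|\pi'-\pi\|\le\kappa\,\|\pi(P'-P)\|. \tag{2}$$

An *$M$-state quantizer* for agent $i$ is a Borel kernel $q^i(y|x)$ into a set $\mathbb Y^i$ with at most $M$ elements. Given the state, symbols are drawn independently across agents and of the past. Symbols of zero $\psi$-probability are deleted, which alters the quantizer only on a null set. Appending private i.i.d. uniform variables to the hidden state turns these kernels into the quantization maps of Anonymous (n.d.).

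A policy $\gamma^i(a|y)$ induces the behavior $\sigma^i(a|x)=\sum_yq^i(y|x)\gamma^i(a|y)$. Let $\pi$ be the invariant measure of $\sigma$, and let $\pi(dx|y)\propto q^i(y|x)\pi(dx)$. The model of agent $i$ averages the state over $\pi(\cdot|y)$ and the other agents' actions over $\sigma^{-i}$. Its optimal Q-function is the unique solution of
$$
\begin{aligned}
Q^i(y,a)&=\int\pi(dx|y)\sum_{u^{-i}}\sigma^{-i}(u^{-i}|x)\,\big[c^i+\beta\mathcal TW^i\big](x,a,u^{-i}),\\
W^i(x)&=\sum_yq^i(y|x)\min_aQ^i(y,a).
\end{aligned}\tag{3}
$$
As in Anonymous (n.d., Remark 4.1), these equations also define the values of actions that are not played.

## 3 The Objective Gap of a Subjective Equilibrium

**Definition 3.1** (Anonymous, n.d.). *Given the quantizers, $\gamma$ is a subjective Q-learning equilibrium if each $\gamma^i(\cdot|y)$ is supported on the minimizers of $Q^i(y,\cdot)$.*

Let $J^i(x;\sigma)=E_x\sum_{t\ge0}\beta^tc^i(X_t,\mathbf U_t)$ be the true cost.

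**Definition 3.2.** *The objective gap of a profile is*
$$\mathrm{Gap}=\max_i\ \operatorname*{ess\,sup}_{x\sim\psi}\Big[J^i(x;\sigma)-\inf_\tau J^i(x;\tau,\sigma^{-i})\Big].$$
*The deviation $\tau$ may use the true current state and the entire past, but not the other agents' current private draws.*

Let $\mathcal G(A,M,\kappa,\beta)$ be the supremum, over $N$-agent environments satisfying Assumption 2.1, of the infimum of $\mathrm{Gap}$ over all $M$-state quantizers and all their subjective equilibria. Put
$$H=\frac1{1-\beta},\qquad R=\frac1{1-\beta+\beta/\kappa},\qquad \omega=\min\Big\{\frac AM,\ \frac{A^2}{M^2}\ln\kappa\Big\}.$$
Note that $1\le R\le\min\{H,\kappa\}$. Throughout, $A\ge2$ and $M\ge2A$.

**Theorem 3.1.** *[Optimal Rates] For every $N\ge1$,*
$$10^{-6}\,\frac{\beta H\omega}{R}\ \le\ \mathcal G(A,M,\kappa,\beta)\ \le\ 200\,\beta HR\,\omega. \tag{4}$$
*Moreover,*
$$10^{-7}\beta H\min\Big\{1,\frac{HA}M\Big\}\le\sup_{\kappa>1}\mathcal G(A,M,\kappa,\beta)\le200\,\beta H\min\Big\{1,\frac{HA}M\Big\}. \tag{5}$$

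For fixed $\beta$, the rate is therefore first order until $M$ reaches $A\ln\kappa$, and second order afterwards. We have not optimized the constants. The proof occupies the next two sections.

## 4 Existence of Subjective Equilibria with a Second-Order Gap

Each symbol will consist of a recommended action and a randomly rounded value. Rounding a value to two neighboring nodes can be done without bias. The learner, however, attaches to each symbol its conditional mean rather than its node. We first show how to make these nearly agree.

Fix an integer $m\ge1$, a countable set $S$, a finite measure $w$ on $S$ of total mass $\bar w$, and a function $V:S\to[0,R]$. A vector $h\in\mathbb R_+^m$ with $\sum_jh_j=R$ defines nodes $t_0=0$ and $t_j=h_1+\dots+h_j$.

For a kernel $r(j|s)$ into $\{0,\dots,m\}$, put $\theta_j(s)=\sum_{k\ge j}r(k|s)$. Call $r$ a *rounding* of $V$ if, at every $s$ and for $1\le j\le m$,
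$$h_j\theta_j=\min\{h_j,(V-t_{j-1})_+\},\qquad\theta_j\,(t_{j-1}-V)_+=(1-\theta_j)(V-t_j)_+=0. \tag{6}$$
These conditions allow for coincident nodes. They are affine in $r$ and closed in $(r,h,V)$. They can always be met: choose an interval of positive length containing $V(s)$ and round to its endpoints without bias. Summing the first condition over $j$ gives
$$\sum_jr(j|s)t_j=V(s). \tag{7}$$

Let $p_j=\sum_sw(s)r(j|s)$. Call $v_0,\dots,v_m\in[0,R]$ *centroids* if
$$p_jv_j=\sum_sw(s)r(j|s)V(s). \tag{8}$$
Finally, put $G_j=\sum_{k<j}p_k$ and, for $1\le j\le m$,
$$F_j=h_j\sum_sw(s)\theta_j(s)(1-\theta_j(s)),\qquad\phi_j=\min\{G_j,\bar w-G_j\}+\frac{\bar w}\kappa .$$

**Lemma 4.1.** *[Balanced Rounding] Let $\bar w>0$, let $r$ be a rounding with centroids $v_j$, and suppose that $F_j=\lambda\phi_j$ for some $\lambda\ge0$ and all $1\le j\le m$. Put*
$$b(s)=\sum_jr(j|s)v_j-V(s),\qquad\lambda_*=\frac R{m^2}\min\{m,\,2\ln(1+\kappa)\}.$$
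*Then $\sum_sw(s)b(s)=0$, and for every $g:S\to[0,\kappa]$,*
$$\sum_sw(s)g(s)|b(s)|\le\lambda_*\Big(\sum_sw(s)g(s)+2\bar w\Big). \tag{9}$$

*Proof.* The first assertion follows by summing (8).

We next show that $\lambda\le\lambda_*$. We may assume $\lambda>0$, so that every $h_j$ is positive. If $0<\theta_j(s)<1$, then $t_{j-1}<V(s)<t_j$, and (6) gives $r(j-1|s)=1-\theta_j(s)$ and $r(j|s)=\theta_j(s)$. Hence $F_j\le h_j\min\{p_{j-1},p_j\}$. Since $p_{j-1}\le G_j$ and $p_j\le\bar w-G_j$,
$$\frac\lambda{h_j}\le\min\Big\{1,\ \frac{p_{j-1}}{G_j+\bar w/\kappa}+\frac{p_j}{\bar w-G_j+\bar w/\kappa}\Big\}.$$
Summed over $j$, each of the two fractions contributes at most $\int_0^{\bar w}(t+\bar w/\kappa)^{-1}dt=\ln(1+\kappa)$. By Cauchy–Schwarz, $\sum_j1/h_j\ge m^2/R$. Thus $\lambda\le\lambda_*$.

We now claim that, for $1\le j\le m$,
$$\sum_{k<j}r(k|s)(V(s)-t_k)=h_j\theta_j(s)(1-\theta_j(s)).$$
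If $\theta_j(s)=1$, every term vanishes. If $\theta_j(s)=0$, the claim follows from (7). Otherwise (6) gives $V(s)=t_{j-1}+h_j\theta_j(s)$ and forces $t_k=t_{j-1}$ whenever $k<j$ and $r(k|s)>0$, which proves the claim.

Sum the claim against $w$ and take differences in $j$. With $F_0=F_{m+1}=0$, we obtain
$$p_j(v_j-t_j)=F_{j+1}-F_j,\qquad0\le j\le m.$$
Now $|\phi_{j+1}-\phi_j|\le p_j$ for $0<j<m$, while $\phi_1\le p_0+\bar w/\kappa$ and $\phi_m\le p_m+\bar w/\kappa$. Therefore, whenever $p_j>0$,
$$|v_j-t_j|\le\lambda+\frac{\lambda\bar w}{\kappa p_j}1_{\{j\in\{0,m\}\}}.$$
By (7), $b(s)=\sum_jr(j|s)(v_j-t_j)$. Since $\sum_sw(s)g(s)r(j|s)\le\kappa p_j$, inequality (9) follows. □

The weights and values to which the lemma must be applied depend on the quantizers themselves. We therefore find all these objects in one fixed point.

**Theorem 4.1.** *[Existence with a Small Gap] Under Assumption 2.1, there are $M$-state quantizers and a subjective Q-learning equilibrium, with each $\gamma^i$ deterministic, such that $\mathrm{Gap}\le200\,\beta HR\,\omega$.*

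*Proof.* Let $m=\lfloor M/A\rfloor-1$, so that $m\ge1$ and $1/m\le3A/M$. Fix $\eta>0$.

**A countable partition.** The probability measures dominated by $\psi$ form a separable set in total variation, and the distance from $\mathcal T(\cdot|x,\mathbf u)$ to a fixed measure is Borel in $x$. Hence there is a countable Borel partition of $\mathbb X$ such that, for $x,x'$ in the same class and all $i,\mathbf u$,
$$|c^i(x,\mathbf u)-c^i(x',\mathbf u)|\le\eta,\qquad\sup_E|\mathcal T(E|x,\mathbf u)-\mathcal T(E|x',\mathbf u)|\le\eta. \tag{10}$$
Let $S$ be the set of classes of positive $\psi$-measure. The other classes form a null set that is almost surely never entered, and we ignore them. Functions on $S$ are regarded as functions of $x$.

**The fixed point.** The variables are:

- a distribution $\sigma^i(\cdot|s)$ for each $i$ and $s\in S$;
- for each $i$ and $a\in\mathbb U^i$, a spacing vector $h^{i,a}$, a kernel $r^{i,a}$, and a vector $v^{i,a}\in[0,R]^{m+1}$.

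They range over a compact, convex, metrizable subset of a countable product of lines. Given the variables, let $\pi$ be the invariant measure of $\sigma$, put $\mathcal T^\circ=\mathcal T-\psi/\kappa\ge0$, and define
$$
\begin{aligned}
Z^i(s)&=\sum_{a,j}\sigma^i(a|s)\,r^{i,a}(j|s)\,v^{i,a}_j,\\
L^i(x,a)&=\sum_{u^{-i}}\sigma^{-i}(u^{-i}|x)\big[c^i+\beta\mathcal T^\circ Z^i\big](x,a,u^{-i}),\\
\bar L^i(s,a)&=\frac1{\pi(s)}\int_sL^i(x,a)\,\pi(dx),\\
V^i(s)&=\min_a\bar L^i(s,a),\qquad w^{i,a}(s)=\pi(s)\sigma^i(a|s).
\end{aligned}
$$
Since $1+\beta(1-1/\kappa)R=R$, we have $V^i\in[0,R]$. By (2) and dominated convergence, $\pi$ is continuous in total variation, $w^{i,a}$ is continuous in $\ell^1(S)$, and each $\bar L^i(s,a)$ is continuous. So are $p_j$, $F_j$, $\phi_j$ and the right side of (8), computed from $(w^{i,a},V^i,h^{i,a},r^{i,a})$.

Map the current variables to all tuples in which:

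- the new $\sigma^i(\cdot|s)$ is supported on the minimizers of $\bar L^i(s,\cdot)$;
- the new $r^{i,a}$ is a rounding of $V^i$ for the current nodes;
- the new $v^{i,a}$ solves (8) for the current $w^{i,a}$, $r^{i,a}$ and $V^i$;
- the new $h^{i,a}$ is supported on the indices $j$ minimizing $F_j\prod_{k\ne j}\phi_k$.

This correspondence has nonempty convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem, such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point (Aliprantis & Border, 2006, Corollary 17.55). Fix one.

Lemma 4.1 applies to each pair $(i,a)$ with $w^{i,a}\ne0$. Indeed, $h^{i,a}$ is supported on the minimizers of $F_j/\phi_j$. If all spacings are positive, these ratios are equal. If some spacing is zero, the minimum ratio is zero, and then every $F_j$ is zero.

**Subjective optimality.** Give agent $i$ the quantizer and policy
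$$q^i((a,j)|x)=\sigma^i(a|s)\,r^{i,a}(j|s)\quad(x\in s),\qquad\gamma^i(a,j)=a,$$
deleting unused symbols. There are at most $A(m+1)\le M$ symbols, and the induced behavior is $\sigma^i$. For $y=(a,j)$ and any action $a'$, equation (8) gives
$$\int L^i(x,a')\,\pi(dx|y)=\sum_s\pi(s|y)\bar L^i(s,a')\ge\sum_s\pi(s|y)V^i(s)=v^{i,a}_j,$$
with equality for $a'=a$. Define $C^i$ by $(1-\beta)C^i=\beta\,\psi Z^i/\kappa$. Then
$$Q^i(y,a')=\int L^i(x,a')\,\pi(dx|y)+C^i,\qquad W^i=Z^i+C^i$$
solve (3). Thus $\gamma$ is an exact subjective equilibrium.

**Objective optimality.** Put $b^i=Z^i-V^i$. Fix $(x,\mathbf u)$ and let $g(s)=\mathcal T(s|x,\mathbf u)/\pi(s)$, which lies in $[1/\kappa,\kappa]$ by (1). Apply Lemma 4.1 with this $g$ and with the constant function $1$, and sum over $a$. This gives
$$\mathcal T|b^i|\le3\lambda_*,\qquad\pi|b^i|\le3\lambda_*,\qquad\pi b^i=0.$$
Since $|g-1|\le\kappa-1$, it follows that
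$$|\mathcal Tb^i|\le3\lambda_*\min\{1,\kappa-1\}\le90R\,\omega.$$
The last step uses $1/m\le 3A/M$ and $\min\{1,\kappa-1\}\ln(1+\kappa)\le(\ln3/\ln2)\ln\kappa$.

By (10), $|L^i(x,a)-\bar L^i(s,a)|\le(1+R)\eta$ for $x\in s$. Put $e=90\beta R\omega+(1+R)\eta$. Then
$$
\sum_{u^{-i}}\sigma^{-i}(u^{-i}|x)\big[c^i+\beta\mathcal T(V^i+C^i)\big](x,a,u^{-i})-\big(V^i(x)+C^i\big)
\ \begin{cases}\ge-e&\text{for all }a,\\ \le e&\text{if }\sigma^i(a|x)>0.\end{cases}\tag{11}
$$
Sum these inequalities with discounting along the process. Every deviation costs at least $V^i(x)+C^i-He$, while $\sigma^i$ costs at most $V^i(x)+C^i+He$. So $\mathrm{Gap}\le2He$, and a small enough $\eta$ gives the theorem. □

**Remark 4.1.** The partition $S$ is used only by the designer. Agent $i$ perceives its own action and its own rounded value, which is why neither $N$ nor the size of $\mathbb X$ enters the bound.

## 5 Lower Bounds for Every Quantizer and Every Equilibrium

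Both examples have one agent, with actions $\{0,1,\dots,B\}$, where $B=A-1\ge A/2$. Costly states carry more invariant mass than cheap ones, so pooling makes the agent pessimistic about the consequences of action $0$. Random labels force the quantizer to divide its symbols among $B$ actions. As usual for minimax bounds, the examples depend on $M$.

Let $\Lambda(t)=\ln\frac{\sinh(t/2)}{t/2}$, the logarithmic moment generating function of the uniform law on $[-\frac12,\frac12]$. It is convex and increasing on $[0,\infty)$, with $\Lambda(0)=0$, and
$$\Lambda(t)\ge\min\{t,t^2\}/25. \tag{12}$$
For $t\le1$ this follows from $\Lambda(t)\ge\ln(1+t^2/24)$, and for $t\ge1$ from convexity.

**Lemma 5.1.** *Let $z\in[0,1]$ and a finite-valued label $\ell$ be random. Suppose that, given $\ell$, the variable $z$ has a density bounded by $1/L_\ell$. Then, for $K>0$,*
$$\frac{E[ze^{Kz}]}{E[e^{Kz}]}-E[z]\ge\frac1KE[\Lambda(KL_\ell)].$$

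*Proof.* The function $f(k)=\ln E[e^{k(z-Ez)}]$ is convex and vanishes at zero. The left side equals $f'(K)$, and so is at least $f(K)/K$. Concavity of the logarithm gives
$$f(K)\ge E\Big[\ln E\big[e^{K(z-E[z|\ell])}\,\big|\,\ell\big]\Big].$$
By the density bound, the centered conditional quantile function of $z$ has the form $L_\ell(t-\frac12)+D(t)$, where $D$ is nondecreasing with integral zero. Using $e^{KD}\ge1+KD$ and Chebyshev's inequality for two nondecreasing functions,
$$\int_0^1e^{KL_\ell(t-1/2)+KD(t)}dt\ge\int_0^1e^{KL_\ell(t-1/2)}dt=e^{\Lambda(KL_\ell)}.\qquad\square$$

**Theorem 5.1.** *[Sharpness of the Rate] For all $A,M,\kappa,\beta$ as above, there is a single-agent environment on $[0,1]\times\{0,\dots,B\}$ that satisfies Assumption 2.1, has costs and densities smooth in the first coordinate, and has the following property. Every subjective equilibrium of every $M$-state quantizer has $\mathrm{Gap}\ge10^{-6}\beta H\omega/R$.*

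*Proof.* **The environment.** Write $x=(z,\ell)$ and $K=\ln\kappa$. Under the measure $\mu$, let $z$ be uniform and independent of $\ell$. Let label $0$ have probability $1/(2\kappa)$, and let the other labels be equally likely. Define $\nu$ by
$$\frac{d\nu}{d\mu}=\frac{Ke^{Kz}}{e^K-1}\in[1/\kappa,\kappa].$$
The next state has law $\mu$ if $\ell=u=0$, and law $\nu$ otherwise. Put
$$\Delta=E_\nu z-E_\mu z,\quad L=\frac B{8M},\quad b_0=\frac{\Lambda(KL)}{16K},\quad g=\frac{\beta b_0}4,\quad d=\beta\Delta-2g.$$
Lemma 5.1 gives $b_0\le\Lambda(K)/K\le\Delta\le\frac12$. Hence $d\in[0,1]$ and $g\le\frac18$. By (12) and $L\ge A/(16M)$, we also have $b_0\ge\omega/102400$.

Call the event $\{\ell\ne0,\ u\ne\ell\}$ a *mismatch*, and set
$$c(x,u)=\tfrac12\big(z+1_{\{\text{mismatch}\}}+d\,1_{\{\ell=u=0\}}\big).$$
The label has the same law under $\mu$ and $\nu$. Substitution into the Bellman equation therefore shows that the optimal cost $J^*$ is $z/2-g1_{\{\ell=0\}}$ plus a constant, and that
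$$J(x;\sigma)-J^*(x)=E_x\sum_{t\ge0}\beta^t\Big(\tfrac121_{\{\text{mismatch at }t\}}+g\,1_{\{\ell_t=0,\,U_t\ne0\}}\Big). \tag{13}$$
Since $gH/(2R)\ge10^{-6}\beta H\omega/R$, it suffices to rule out an equilibrium with $\mathrm{Gap}<gH/(2R)$. Suppose that one exists.

**Mismatches are rare.** Let $e_\mu$ and $e_\pi$ be the one-step mismatch probabilities when the state has law $\mu$ and $\pi$. Integrate (13) against $\mu$, using $\mathcal T\ge\mu/\kappa$ and $1+\beta H/\kappa=H/R$. This gives $\mathrm{Gap}\ge e_\mu H/(2R)$. Integrating against $\pi$ gives $\mathrm{Gap}\ge e_\pi H/2$. Thus $e_\mu,e_\pi<g$.

**The learned model is pessimistic.** Let $L_{y\ell}=\int_0^1q(y|z,\ell)\,dz$. Under $\mu$, the density of $z$ given $(y,\ell)$ is at most $1/L_{y\ell}$.

The event $\{U=\ell\ne0\}$ has $\mu$-probability at least $\frac12-e_\mu\ge\frac14$. Pairs $(y,\ell)$ with $L_{y\ell}<L$ contribute at most
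$$\sum_y\sum_{\ell\ge1}\gamma(\ell|y)\frac LB\le\frac{ML}B=\frac18$$
to this event. Hence pairs with $L_{y\ell}\ge L$ have $\mu$-probability at least $\frac18$.

We have $\pi=(1-\xi)\nu+\xi\mu$, where $\xi=P_\pi(\ell=U=0)\le1/(2\kappa)$. Since $(1-\xi)\nu\ge\xi\mu$, each $\pi(\cdot|y)$ is a mixture of $\nu(\cdot|y)$ and $\mu(\cdot|y)$ with weight at least $\frac12$ on the former. Also, $\nu(\cdot|y)$ is the tilt of $\mu(\cdot|y)$ by $e^{Kz}$. Applying Lemma 5.1 conditionally on each $y$ yields
$$\sum_y\mu(y)E_\pi[z|y]-E_\mu z\ge\frac12\cdot\frac18\cdot\frac{\Lambda(KL)}K=b_0. \tag{14}$$

**Action $0$ is rejected.** Put $D=d/2+\beta(\mu-\nu)W$. Then
$$[c+\beta\mathcal TW](x,u)=\beta\,\nu W+\tfrac12z+\tfrac121_{\{\text{mismatch}\}}+D\,1_{\{\ell=u=0\}}. \tag{15}$$
In equilibrium, $\min_aQ(y,a)$ is the stationary conditional mean of (15) given $y$.

Suppose that $D\le0$. Averaging these conditional means and using (14),
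$$\mu W\ge\beta\,\nu W+\tfrac12(E_\mu z+b_0)+D,\qquad\pi W=\beta\,\nu W+\tfrac12(E_\pi z+e_\pi)+\xi D.$$
Subtract, and use $\mu-\pi=(1-\xi)(\mu-\nu)$ and $e_\pi<b_0/4$. We obtain
$$(\mu-\nu)W\ge-\tfrac12\Delta+\tfrac38b_0+D.$$
By the definitions of $D$ and $d$, this gives $(1-\beta)D\ge-g+\frac38\beta b_0>0$, a contradiction. So $D>0$.

For every $y$ with $\pi(\ell=0|y)>0$, equation (15) now gives
$$Q(y,0)-Q(y,1)=\tfrac12\pi(\ell=1|y)+D\,\pi(\ell=0|y)>0.$$
Hence action $0$ is almost surely not played at label $0$. Starting from that label, (13) gives a loss of at least $g(1+\beta H/(2\kappa))\ge gH/(2R)$. This contradicts our supposition. □

**Remark 5.1.** For bounded $\kappa$, this loss is not confined to rare initial states. If the $\pi$-average of (13) were below $gH/(2\kappa)$, then $e_\pi<g/\kappa$ and $e_\mu\le\kappa e_\pi<g$. The same argument would show that action $0$ is rejected, which costs $gH/(2\kappa)$ on average. So the quadratic lower bound also holds in steady state.

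In the next example, the pessimism accumulates over the whole horizon.

**Theorem 5.2.** *[Sharpness in the Horizon] Let $\beta\ge\frac12$. There is a finite single-agent environment with strictly positive transition probabilities in which every subjective equilibrium of every $M$-state quantizer has $\mathrm{Gap}\ge10^{-4}\beta H\min\{1,HA/M\}$.*

*Proof.* **The environment.** Put
$$n=\lceil\max\{H,4M/B\}\rceil,\qquad p=H/n,\qquad f^*=(1-1/n)^n\in[\tfrac14,\tfrac12].$$
Then $\frac1{16}\min\{1,HA/M\}\le p\le1$.

There is a state $*$ at level $0$ and a state $\top$ at level $n+1$. Each level $1\le z\le n$ has states $(z,\ell)$ with $1\le\ell\le B$. Define laws $S_{n+1}=S_{n+2}=\delta_\top$ and
$$S_z=p\,\mathrm{Unif}(\text{level }z)+(1-p)S_{z+1}.$$
Away from $*$, action $0$ is a copy of action $1$, and we identify the two. The costs and a preliminary kernel $\mathcal T_0$ are as follows.

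- The state $\top$ is absorbing and has cost $1$.
- At $(z,\ell)$ the cost is $0$. The next law is $S_{z+1}$ if $u=\ell$, and $S_{z+2}$ otherwise.
- At $*$, action $0$ costs $d=\beta(1-f^*-p/64)$ and leads to $\beta\delta_*+(1-\beta)S_1$. Other actions cost $0$ and lead to $\beta\delta_*+(1-\beta)\delta_\top$.

Let $\mathcal T=(1-\alpha)\mathcal T_0+\alpha\zeta$ with $0<\alpha\le\frac12$. Here $\zeta$ spreads mass $\alpha^{n+1-z}$ uniformly over each level $z\le n$ and gives the rest to $\top$. Below, $o(1)$ refers to $\alpha\to0$ and is uniform over quantizers and equilibria.

Under $\mathcal T_0$ the level never decreases, and the expected time spent below $\top$ is at most $H+n$. If $P_0$ is the kernel induced by $\mathcal T_0$, then $\pi=\alpha\sum_t(1-\alpha)^t\zeta P_0^t$. Hence
$$\pi(\text{levels}<z)\le2(H+n)\alpha^{n+3-z}\qquad(1\le z\le n+1).$$
Also $\pi(\text{level }z)\ge\alpha^{n+2-z}$ for $z\le n$, and $\pi(\top)=1-o(1)$. Therefore
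$$\frac{\pi(\text{levels}<z)}{\pi(\text{level }z)}=o(1)\qquad(1\le z\le n+1). \tag{16}$$
Under $\pi$, the label is uniform within each level.

**Resampling moves upwards.** Draw $X\sim\pi$ and $Y\sim q(\cdot|X)$. Given $(X,Y)$, independently draw $X^+\sim\pi(\cdot|Y)$ and $U\sim\gamma(\cdot|Y)$. Since $0\le W\le H$, the equilibrium equations give
$$W(x)=E\big[(c+\beta\mathcal T_0W)(X^+,U)\,\big|\,X=x\big]+o(1). \tag{17}$$
The law of $X^+$ is $\pi$. So by (16), given the level of $X$, the probability that $X^+$ has a lower level is $o(1)$. In particular $W(\top)=H+o(1)$.

For $1\le z\le n$, let $1-a_z$ be the probability, given that $X$ has level $z$, that $X^+$ has level $z$ and label $U$. Since $\pi((z,\ell)|y)\le\pi(\text{level }z)/(B\pi(y))$, Bayes' rule gives
$$1-a_z\le\frac1B\sum_y\pi(\text{level }z\,|\,y).$$
Summing over $z$, we get $\sum_z(1-a_z)\le M/B\le n/4$. Hence $\sum_{z<n}a_z\ge n/2$.

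**The bias accumulates.** Put $f_z=S_zW/H$. Define $\chi_{n+1}=\chi_{n+2}=1$ and
$$\chi_z=\Big(1-\frac1n+\frac{p\beta a_z}{2n}1_{\{z<n\}}\Big)\chi_{z+1}.$$
Each factor is at most $1-\frac1{2n}$. So $\chi$ is nondecreasing, and $\chi_{z+2}\ge(1+\frac1{2n})\chi_{z+1}$ for $z<n$.

We show by backward induction that $f_z\ge\chi_z-o(1)$. This holds for $z>n$. For $z\le n$, average (17) over level $z$. With probability $1-a_z$, the next law is $S_{z+1}$. With probability $a_z-o(1)$, it is $S_k$ for some $k\ge z+2$. Since costs are nonnegative and $p(1-\beta)=1/n$,
$$f_z\ge(1-p)\chi_{z+1}+p\beta\big[(1-a_z)\chi_{z+1}+a_z\chi_{z+2}\big]-o(1)\ge\chi_z-o(1).$$
Consequently
$$f_1\ge f^*\Big(1+\frac{p\beta}{2n}\sum_{z<n}a_z\Big)-o(1)\ge f^*+\frac p{32}-o(1).$$

**The loss.** Actions $0$ and $1$ differ only at $*$, so
$$Q(y,0)-Q(y,1)=\pi(*|y)\big[d+\beta(1-\alpha)(f_1-f_{n+1})\big].$$
The bracket is at least $\beta p/64-o(1)$. For small $\alpha$, no equilibrium plays $0$ at $*$, and the true cost from $*$ is $\beta/(1-\beta^2)+o(1)$.

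Under $\mathcal T_0$, always matching the label costs $Hf^*$ from $S_1$. So playing $0$ at $*$ and matching elsewhere costs $(d+\beta f^*)/(1-\beta^2)+o(1)$. It follows that
$$\mathrm{Gap}\ge\frac{\beta p}{64(1-\beta^2)}-o(1)\ge\frac{\beta H}{2048}\min\Big\{1,\frac{HA}M\Big\}-o(1).$$
Fix $\alpha$ small enough. □

*Proof of Theorem 3.1.* The examples extend to any $N$ by adding agents with zero cost and no influence. Theorems 4.1 and 5.1 then give (4).

For the upper bound in (5), use (4) and $R\le H$ when $HA/M\le1$. Otherwise $H>2$, so $\beta>\frac12$ and $\mathrm{Gap}\le H\le2\beta H$. For the lower bound, use Theorem 5.2 when $\beta\ge\frac12$. When $\beta<\frac12$, use (4) with $\ln\kappa\ge M/A$ and $R\le H<2$. □

## 6 The Role of Randomization in the Quantizers

In games, a deterministic quantizer restricts an agent to $M$ mixed actions. A standard covering argument shows that this rules out the quadratic rate.

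**Proposition 6.1.** *There is a two-agent environment with i.i.d. states in which all policies based on deterministic $M$-state quantizers satisfy*
$$\mathrm{Gap}\ge\frac H{8A}(2M)^{-1/(A-1)}.$$

*Proof.* Let the state be uniform on the probability simplex in $\mathbb R^A$. Put $c^1=\frac12(1+1_{\{u^1=u^2\}}-x_{u^2})$ and $c^2=1-c^1$.

Agent 1 can secure stage cost $\frac12$ by playing the mixture $x$. So the two agents' stage regrets sum to at least $\frac12\max_j(\sigma^1(j|x)-x_j)$, which is nonnegative. Since the states are uncontrolled, the maximum has expectation at most $4\,\mathrm{Gap}/H$. With probability at least $\frac12$, it is therefore at most $t=8\,\mathrm{Gap}/H$.

For each value of $\sigma^1(\cdot|x)$, the states where this occurs lie in a translate of the simplex scaled by $At$. There are at most $M$ such values, so $M(At)^{A-1}\ge\frac12$. □

For one agent, randomization can be removed at an arbitrarily small subjective cost. Call a policy an *$\epsilon$-subjective equilibrium* if it is $\epsilon$-optimal, from every symbol, in the finite model it induces.

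**Proposition 6.2.** *Let Assumption 2.1 hold, with $N=1$ and $\psi$ atomless. For every $\epsilon>0$, some deterministic $M$-state quantizer has an $\epsilon$-subjective equilibrium with $\mathrm{Gap}\le200\,\beta HR\,\omega$.*

*Proof.* Take $(q,\gamma)$ from Theorem 4.1. By Dvoretzky et al. (1951), for any finite family of functions $f\in L^1(\psi)$, there is a Borel map $\rho$ with $\int f1_{\{\rho=y\}}d\psi=\int f\,q(y|\cdot)\,d\psi$ for all these $f$ and all $y$.

Apply this to the first $n$ members of a dense sequence in $L^1(\psi)$, together with the indicators of the sets $\{q(y|\cdot)=0\}$. The resulting maps satisfy $1_{\{\rho_n=y\}}\to q(y|\cdot)$ in the weak\* topology, and $q(\rho_n(x)|x)>0$ almost everywhere. By the latter property, (11) applies to the actions $\gamma(\rho_n(x))$. So the bound on the gap is unchanged.

Let $P_n$ and $P$ be the induced state kernels. By (10), $\mathcal T$ is a uniform limit in total variation of countably valued kernels. Weak\* convergence therefore gives $\|\pi(P_n-P)\|\to0$, and (2) gives $\|\pi_n-\pi\|\to0$. Also, $\mathcal T1_{\{\rho_n=y'\}}\to\mathcal Tq(y'|\cdot)$ pointwise and boundedly, hence in $L^1(\pi)$ for each action.

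Pairing these norm-convergent sequences with $1_{\{\rho_n=y\}}$ shows that the costs and transition probabilities of the finite models converge. Since $\gamma$ is optimal in the limit model, it is $\epsilon$-optimal for large $n$. □

## 7 Conclusion

For a fixed discount factor and a fixed density ratio bound $\kappa>1$, order $A/\sqrt\epsilon$ well-designed randomized symbols per agent make some exact subjective equilibrium an objective $\epsilon$-equilibrium. In the worst case, no design needs fewer in order. The rate becomes first order precisely when $\ln\kappa$ is at least of order $M/A$.

The joint dependence on the horizon and $\kappa$ is not fully determined. The bounds in (4) differ by a factor of order $\min\{H,\kappa\}^2$, which (5) removes only in the worst case over $\kappa$. Whether agents can learn balanced quantizers from their own data also remains open.

## References

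C. D. Aliprantis and K. C. Border. *Infinite Dimensional Analysis*. Springer, 3rd ed., 2006.

Anonymous. Agentic subjective Q-learning equilibrium. Manuscript under review, n.d.

D. P. Bertsekas. Feature-based aggregation and deep reinforcement learning: A survey and some new implementations. arXiv:1804.04577, 2018.

O. Biçer, A. D. Kara, and S. Yüksel. Quantizer design for finite model approximations, model learning, and quantized Q-learning for MDPs with unbounded spaces. arXiv:2510.04355, 2025.

C. de Boor. Good approximation by splines with variable knots. In *Spline Functions and Approximation Theory*. Birkhäuser, 1973.

D. P. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, 105, 2000.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1, 1951.

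M. Hutter. Extreme state aggregation beyond Markov decision processes. *Theoretical Computer Science*, 650, 2016.

E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101, 2011.

A. D. Kara, N. Saldi, and S. Yüksel. Q-learning for MDPs with general spaces: Convergence and near optimality via quantization under weak continuity. *Journal of Machine Learning Research*, 24, 2023.

S. P. Lloyd. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28, 1982.

S. J. Majeed and M. Hutter. Exact reduction of huge action spaces in general reinforcement learning. In *AAAI*, 2021.

G. Pagès and B. Wilbertz. Intrinsic stationarity for vector quantization: Foundation of dual quantization. *SIAM Journal on Numerical Analysis*, 50, 2012.

N. Saldi, G. Arslan, and S. Yüksel. Existence of ϵ-Nash equilibria in nonzero-sum Borel stochastic games and equilibria of quantized models. arXiv:2411.10805, 2024.

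S. P. Singh, T. Jaakkola, and M. I. Jordan. Reinforcement learning with soft state aggregation. In *Advances in Neural Information Processing Systems 7*, 1995.

J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.

B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31, 2006.

B. Yongacoglu, G. Arslan, and S. Yüksel. Mean-field games with finitely many players: Independent learning and subjectivity. *Journal of Machine Learning Research*, 25, 2024.

A. B. Z. Zhang and I. Gurvich. A low-rank approximation for MDPs via moment coupling. arXiv:2009.08966, 2020.
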